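# Weiszfeld's algorithm for arbitrary distributions: failure, and repair by random damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn proved that Weiszfeld's algorithm minimizes a weighted sum of distances from finitely many vertices, unless an iterate falls on a vertex. This note treats arbitrary non-collinear distributions of finite total weight in $n$-space, $n\ge2$. There the theorem fails badly. To any finite problem one can add denumerably many vertices, of arbitrarily small total weight, so that from almost every start the algorithm meets no vertex and misses the optimum. Random damping, however slight, restores convergence. Let the steps be multiplied by independent factors in $[3/4,1]$ with a common bounded density. Then, for every distribution, the iterates converge to the optimum almost surely from all starts outside a set of Hausdorff dimension at most one. From a uniform start in a ball containing the optimum, the expected error in the objective after $r$ steps is at most $Cr^{-c}$ times the total weight and the diameter of the ball. The positive constants $C$ and $c$ depend only on the bound for the density.

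## 1. Introduction

Fermat's problem, in its modern form, asks for the point whose weighted sum of distances from $m$ given points is least. In location theory the demand is often spread along roads or over regions, and in statistics it is a probability law. We therefore let there be given a finite positive Borel measure $\mu$ on $E^n$, $n\ge2$, that is not concentrated on a line. Its atoms will be called *vertices*, and their masses *weights*.

**1.1. General Fermat Problem:** *Find the point $M$ that minimizes*
$$f(P)=\int\big(|A-P|-|A|\big)\,d\mu(A).$$

(The term $|A|$ only serves to make the integral converge.)

For finitely many vertices, the classical method is the iteration of Weiszfeld [13]. Kuhn [8] proved that it converges to $M$ if no iterate is a vertex. He also asserted that only denumerably many starts fail, an assertion corrected and pursued in [4], [3] and [2]. Steps that escape from a vertex were supplied by Ostresh [10] and by Vardi and Zhang [12]. Beck and Sabach [1] proved an error bound of order $1/r$, with a constant that depends on the data. Uniform demand on a convex polygon is treated in [15].

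This note asks whether failure remains exceptional for every $\mu$, and whether there is an error bound that does not depend on $\mu$. The second question is already meaningful for finite problems. The answers are as follows.

(i) For Weiszfeld's iteration both answers are negative. Every finite problem is arbitrarily close to a denumerable one in which the iterates converge to $M$ *only* if one of them equals $M$, and in which almost every start fails (4.2).

(ii) Both answers remain negative, already in the plane, if the steps are multiplied by any prescribed sequence of factors in $[3/4,1]$ (4.3).

(iii) Both answers are positive if the factors are independent and have a common bounded density. From a uniform random start, the expected error decreases like a power of $r$, uniformly in $\mu$ and $n$ (3.7). The exceptional starts have Hausdorff dimension at most one (3.8), and this dimension is attained.

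The exponent obtained in (iii) is small, and no claim of speed is made. Bounds independent of the data are known for other methods, and finite problems can be solved in nearly linear time [5]. The point is that such a bound holds for steps arbitrarily close to Weiszfeld's, with no smoothing and no special rule at the singularities, although it fails for his own steps. Step factors for this iteration were studied in [10]. Random factors were used for steepest descent on quadratics in [11].

## 2. The algorithm

The function $f$ is convex and has a unique minimum point $M$ (see [7]). Define the *resultant*, the *potential* and the *step length* by
$$R(P)=\int_{A\ne P}\frac{A-P}{|A-P|}\,d\mu,\qquad U(P)=\int\frac{d\mu}{|A-P|},\qquad h(P)=\frac1{U(P)}.$$
Weiszfeld's map is $T(P)=P+h(P)R(P)$. It fixes every point at which $U=\infty$, and in particular every vertex. Elsewhere
$$T(P)=h(P)\int \frac{A}{|A-P|}\,d\mu .$$

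The derivative of $f$ at $P$ in a unit direction $Z$ is $\mu(\{P\})-R(P)\cdot Z$. Hence $-R(P)$ is a subgradient, and the familiar test for optimality holds:

**2.1.** *$P=M$ if and only if $|R(P)|\le\mu(\{P\})$.*

From now on $M$ is the origin, so that $f(M)=0$ and $f(P)$ is the error at $P$. We study the iteration
$$P_{r+1}=P_r+\lambda_r h(P_r)R(P_r),\qquad 3/4\le\lambda_r\le1. \tag{1}$$
Weiszfeld's algorithm is the case in which all $\lambda_r=1$. Write $f_r,h_r,R_r$ for the values at $P_r$, and put $\rho_r=|P_r|$. For finite problems and $\lambda_r=1$, the following inequalities are in [8] and [1].

**2.2.** *We have $f_{r+1}\le f_r$ and $\rho_{r+1}^2\le\rho_r^2-h_rf_{r+1}$. The sequence $P_r$ always converges, and its limit is $M$ if $\sum h_r=\infty$.*

*Proof.* The inequalities are trivial if $h_r=0$. Otherwise integrate
$$|A-P_{r+1}|-|A-P_r|\le\frac{|A-P_{r+1}|^2-|A-P_r|^2}{2|A-P_r|}$$
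to get $f_r-f_{r+1}\ge\lambda_r(1-\lambda_r/2)h_r|R_r|^2\ge\lambda_rh_r|R_r|^2/2$. By convexity $R_r\cdot P_r\le-f_r$. Hence
$$\rho_{r+1}^2\le\rho_r^2-2\lambda_rh_rf_r+\lambda_r^2h_r^2|R_r|^2\le\rho_r^2-2\lambda_rh_rf_{r+1}.$$
If $\sum h_r=\infty$, it follows that $f_r\to0$, so the bounded sequence $P_r$ tends to $M$. If $\sum h_r<\infty$, the sequence converges because $R$ is bounded. ∎

We shall need two facts about the component of the resultant that points toward $M$. For $A\neq0$ write $\hat A=A/|A|$. Put $\gamma(P)=-R(P)\cdot\hat P$ and $\gamma_r=\gamma(P_r)$.

**2.3.** *If $\rho=|P|>0$ and $h(P)>0$, then*
$$\rho\,\gamma(P)=f(P)+\int\frac{\rho^2-(|A|-|A-P|)^2}{2|A-P|}\,d\mu, \tag{2}$$
*where the integrand is non-negative, and*
$$2\gamma(P)\ge\int_{0<|A|\le\rho}(1+\hat A\cdot\hat P)\,d\mu. \tag{3}$$

*Proof.* Identity (2) follows from $-2P\cdot(A-P)=\rho^2+|A-P|^2-|A|^2$. Its integrand is non-negative by the triangle inequality.

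For $A\ne0,P$, let $\theta$ and $\psi$ be the angles of the triangle $0PA$ at $0$ and at $P$. By 2.1, $\mu(\{0\})\ge\int_{A\ne0}\cos\theta\,d\mu$. Therefore
$$\gamma(P)=\mu(\{0\})+\int_{A\ne0}\cos\psi\,d\mu\ge\int_{A\ne0}(\cos\theta+\cos\psi)\,d\mu .$$
The last integrand is non-negative, since $\theta+\psi\le\pi$. If $|A|\le\rho$, then $\psi\le(\pi-\theta)/2$, and so $\cos\psi\ge\sin(\theta/2)\ge(1-\cos\theta)/2$. This gives (3). ∎

## 3. Statement and proof of convergence

The iteration commutes with changes of scale and is unaffected when $\mu$ is multiplied by a constant. In this section $\mu(E^n)=1$, and we make two assumptions.

**(A)** The factors $\lambda_r\in[3/4,1]$ are independent, with a common density bounded by $\Lambda$.

**(B)** The start $P_0$ is independent of the factors, $|P_0-M|\le1$, and $\Pr(|P_0-P|\le\delta)\le\Gamma\delta^{1+\beta}$ for all $P$ and all $\delta>0$. Here $0<\beta\le1$.

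All constants, including the variable constant $C$, depend only on $\Lambda,\Gamma,\beta$. Put $\eta=\beta/36$. By 2.2, $f_r\le\rho_r\le1$. By (2), $f_r\le\gamma_r\le|R_r|\le1$ whenever $h_r,\rho_r>0$. By (A),
$$\mathbf E\,\frac1{\max(|\lambda_r-a|,\delta)}\le C\log\frac1\delta\qquad(a\text{ real},\ 0<\delta\le1/2). \tag{4}$$

In view of 2.2, the danger is that the potential grows too fast along the sequence. In 4.2 this will happen because $T$ drives the iterates toward a line faster than geometrically. Random factors prevent this. The method of averaging a negative power over a parameter is borrowed from projection theory [6].

**3.1.** *For every line $L$ and every $\delta>0$, $\Pr(\operatorname{dist}(P_r,L)\le\delta)\le C^{r+1}\delta^{3\eta}$.*

*Proof.* Run (1) from three independent copies $X_0,Y_0,Z_0$ of $P_0$, using the *same* factors, and let $\Delta_r=|(Y_r-X_r)\wedge(Z_r-X_r)|$.

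For $\delta\le1$, the points of the unit ball within $\delta$ of a line are covered by $C/\delta$ balls of radius $2\delta$. So $P_0$ lies among them with probability at most $C\delta^\beta$. Now $\Delta_0$ is $|Y_0-X_0|$ times the distance of $Z_0$ from the line $X_0Y_0$, and $9\eta=\beta/4$. Hence $\mathbf E\Delta_0^{-9\eta}\le C$.

Given the three points at time $r$, with $\Delta_r>0$, the next exterior product is a polynomial of degree at most two in $\lambda_r$. Its constant term is the present product. Taking the component along that term, we get
$$\Delta_{r+1}\ge\Delta_r\,|1-z_1\lambda_r|\,|1-z_2\lambda_r|$$
for complex numbers $z_1,z_2$ not depending on $\lambda_r$. If $z$ has real part $x$, then $|1-z\lambda_r|$ is at least $1/2$ when $|x|\le1/2$, and at least $|\lambda_r-1/x|/2$ otherwise. Since $18\eta\le1/2$, it follows that $\mathbf E|1-z\lambda_r|^{-18\eta}\le C$ for all $z$. The Schwarz inequality and induction give $\mathbf E\Delta_r^{-9\eta}\le C^{r+1}$.

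Let $p$ be the conditional probability, given the factors, that $P_r$ is within $\delta$ of $L$. If three points of the unit ball are within $\delta$ of $L$, their exterior product has length at most $12\delta$. Thus
$$(\mathbf Ep)^3\le\mathbf Ep^3\le\Pr(\Delta_r\le12\delta)\le C^{r+1}\delta^{9\eta}. \qquad∎$$

Let $B(P,\delta)$ denote a closed ball, and measure the concentration of weight at $P$ by
$$\Theta(P)=\sup_{\delta>0}\ \mu(B(P,\delta))/\delta^{1+\eta}.$$
Integration by parts, with $\mu(B(P,t))\le\min(1,\Theta(P) t^{1+\eta})$, gives
$$U(P)\le C\,\Theta(P)^{1/(1+\eta)},\qquad\int_{B(P,\delta)}\frac{d\mu}{|A-P|}\le C\,\Theta(P)\delta^\eta. \tag{5}$$
A random point that is well spread seldom has large $\Theta$, whatever $\mu$ may be.

**3.2.** *Let $\nu$ be a finite measure with $(\nu\times\nu)\{|P-P'|\le\delta\}\le b\,\delta^{1+3\eta}$ for $0<\delta\le2$. Then $\nu\{\Theta>z\}\le C(b/z)^{1/2}$ for $z\ge1$.*

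*Proof.* Put $t=(bz)^{1/2}$. For $\delta=2^{-k}$, $k\ge0$, let $G$ be the set of $P$ with $\nu(B(P,2\delta))>t\delta^{1+2\eta}$. Markov's inequality gives $\nu(G)\le4b\delta^\eta/t$. A ball $B(A,\delta)$ that contains a point $P\notin G$ lies in $B(P,2\delta)$. Hence
$$\int_{P\notin G}\mu(B(P,\delta))\,d\nu(P)=\int\nu(B(A,\delta)\setminus G)\,d\mu(A)\le t\delta^{1+2\eta}.$$
Using Markov's inequality again, we find that $\mu(B(P,\delta))\le z\delta^{1+\eta}/4$ outside a set of $\nu$-measure at most $8(b/z)^{1/2}\delta^\eta$. If this inequality holds for every $k$, then $\Theta(P)\le z$. Sum over $k$. ∎

Now fix $0<\varepsilon\le1/2$ and put $\ell_r=r+1/\varepsilon$.

**3.3.** *There is a constant $K$ such that, with probability at least $1-\varepsilon$, we have $\Theta(P_r)\le e^{K\ell_r}$ for every $r$ with $f_r\ge\varepsilon$.*

*Proof.* By (B) and 3.2, a violation at time $0$ has probability at most $Ce^{-K\ell_0/2}$. If the first violation is at time $r+1$, then $f_r\ge\varepsilon$, and (5) gives
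$$h_r|R_r|\ge s,\qquad\text{where } s=C^{-1}\varepsilon\,e^{-K\ell_r/(1+\eta)}.$$
Let $\nu$ be the law of $P_{r+1}$ restricted to the event $h_r|R_r|\ge s$, and let $P'$ be an independent copy of $P_{r+1}$. On this event, $|P_{r+1}-P'|\le\delta$ requires two things. First, $P'$ must be within $\delta$ of the line through $P_r$ with direction $R_r$. Second, $\lambda_r$ must lie in an interval of length $2\delta/s$ determined by $P_r$ and $P'$.

So, by 3.1 and (A), 3.2 applies with $b=C^{r+2}/s$. The first violation is therefore at time $r+1$ with probability at most
$$C\big(C^{r+2}s^{-1}e^{-K\ell_r}\big)^{1/2}\le\exp(C\ell_r-K\eta\ell_r/4).$$
For a large constant $K$, these probabilities sum to less than $\varepsilon$. ∎

Fix also an integer $N\ge1/\varepsilon$. Let $\sigma$ be the first $r$ such that $r=N$, or $f_r<\varepsilon$, or $\Theta(P_r)>e^{K\ell_r}$. By (5), there is a constant $K'\ge1$ such that, with $\delta_r=e^{-K'\ell_r}$, every $r<\sigma$ satisfies
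$$\rho_r\ge\varepsilon,\qquad\gamma_r\ge\varepsilon,\qquad h_r\ge\delta_r,\qquad\int_{B(P_r,\delta_r)}\frac{d\mu}{|A-P_r|}\le1. \tag{6}$$

Put $h_*=\varepsilon^2/100$. Call an index $r<\sigma$ *short* if $h_r\le h_*$, and *long* otherwise. By 2.2, at most $C\varepsilon^{-3}$ indices are long.

For short $r$, let $\phi_r(\lambda)=|P_r+\lambda h_rR_r|$, $0\le\lambda\le1$. Then $\phi_r\phi_r'=h_r(\lambda h_r|R_r|^2-\rho_r\gamma_r)$ and $h_r\le\rho_r\gamma_r/100$. Consequently
$$-\phi_r'\ge0.9\,h_r\gamma_r,\qquad\rho_r-\rho_{r+1}\ge\tfrac23h_r\gamma_r. \tag{7}$$

Say that the sequence has *passed* a point $A$ once it is nearer to $M$ than $A$ is. The next result replaces Kuhn's lemma that a non-optimal vertex repels the iterates. It says that a step can be short only because of weight that has been passed by the end of that step.

**3.4.** *If $r$ is short, then*
$$U(P_r)\le6\int_{S_r}\frac{d\mu}{|A-P_r|},\qquad S_r=\{A:\ \delta_r\le|A-P_r|\le\varepsilon^2/4,\ |A|>\rho_{r+1}\}.$$

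*Proof.* Write $d=|A-P_r|$ and consider the probability measure $(h_r/d)\,d\mu$. By (6), the set $d<\delta_r$ has measure at most $h_*\le0.01$. The set $d>\varepsilon^2/4$ has measure at most $0.04$.

Put $s=\frac23h_r\gamma_r\le\rho_r/100$. By (7), any other point outside $S_r$ has $|A|\le\rho_r-s$, and hence $s\le d\le\rho_r/2\le|A|$. Thus $0\le|A|-d\le\rho_r-2s$, and the integrand of (2) is at least $2s(\rho_r-s)/d$. By (2), these points have measure at most
$$\frac{h_r\rho_r\gamma_r}{2s(\rho_r-s)}\le0.76 .$$
This leaves at least $0.19>1/6$ for $S_r$. ∎

Each point is passed only once. To obtain a power of $r$, we must compare the weight that is passed with the force $\gamma_r$. For this purpose define
$$F_r=\varepsilon+\mu\{0<|A|\le\rho_r\},\qquad V_r=\int_{0<|A|\le\rho_r}\hat A\,d\mu,$$
$$Q_r=F_r^2-|V_r|^2,\qquad H_r(A)=F_r-V_r\cdot\hat A .$$
Clearly $\varepsilon^2\le Q_r\le4$ and $0<H_r(A)\le3$.

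**3.5.** *Both $Q_r$ and $H_r(A)$ are non-increasing in $r$, and*
$$Q_r-Q_{r+1}\ge\int_{\rho_{r+1}<|A|\le\rho_r}H_r(A)\,d\mu .$$
*If $r<\sigma$ and $|A-P_r|\le\varepsilon^2/2$, then $Q_r\le4\gamma_rH_r(A)$.*

*Proof.* The difference $H_r(A)-H_{r+1}(A)$ is the integral of $1-\hat A'\cdot\hat A\ge0$ over the shell $\rho_{r+1}<|A'|\le\rho_r$. The difference $Q_r-Q_{r+1}$ is the integral of $H_r+H_{r+1}$ over the same shell.

Under the last hypothesis, $|\hat A-\hat P_r|\le2|A-P_r|/\rho_r\le\varepsilon$. Then (3) gives $F_r+V_r\cdot\hat A\le2\varepsilon+2\gamma_r\le4\gamma_r$. Finally, $Q_r\le(F_r+V_r\cdot\hat A)H_r(A)$. ∎

Let $0<\alpha\le1/2$, to be chosen later, and put
$$\omega_r=\ell_r^{\alpha-1}Q_r,\qquad\Omega=\mathbf E\sum_{r<\sigma}\omega_r,\qquad\Psi(\lambda)=\Pr(\lambda_0>\lambda).$$
Let $J$ be the set of $r$ such that both $r$ and $r+1$ are short. We can now limit the shrinking of the steps.

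**3.6.** *With $C$ independent of $\alpha$,*
$$\mathbf E\sum_{r\in J}\omega_r\Psi(\lambda_r)\frac{h_r}{h_{r+1}}\le\frac C\varepsilon+C\alpha\,\Omega .$$

*Proof.* If $r\in J$ and $A\in S_{r+1}$, then $|A-P_r|\le\varepsilon^2/2$. By 3.4 and 3.5, the sum is at most $24\int_{A\neq0}\sum_rk_rY_r\,d\mu(A)$, where $k_r=\ell_r^{\alpha-1}H_r(A)$ and
$$Y_r=\frac{\Psi(\lambda_r)\,h_r\gamma_r}{|A-P_{r+1}|}\quad\text{if $r\in J$ and $A\in S_{r+1}$},\qquad Y_r=0\quad\text{otherwise}.$$
Note that $k_r$ is non-increasing and at most $3$.

Fix $A$ and put $x=|A|$. Let $\tau$ be the first $r\ge0$ with $\rho_{r+1}<x$. Put $X=\ell_\tau k_\tau$ if $\tau<\sigma$, and $X=0$ otherwise. If $Y_r\ne0$, then $\rho_{r+2}<x\le2$, and so $r\ge\tau-1$. We treat separately the terms after the passage and the two terms at the passage.

Suppose $r\ge\tau+1$. By (7),
$$\tfrac23Y_r\le\frac{\rho_r-\rho_{r+1}}{x-\rho_{r+1}}\le\min\Big(1,\ \log\frac{x-\rho_{r+1}}{x-\rho_r}\Big).$$
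Use the first bound for $r=\tau+1$ and the second, which telescopes, for $r\ge\tau+2$. If any of the latter terms is non-zero, then $\tau+2<\sigma$, and 2.2 and (6) give
$$x-\rho_{\tau+2}\ge\rho_{\tau+1}-\rho_{\tau+2}\ge\varepsilon\delta_{\tau+1}/2 .$$
The logarithms then sum to at most $C\ell_\tau$. Hence $\sum_{r>\tau}k_rY_r\le CX$.

Next suppose that $r$ is short and $r\le\tau$. This event is determined by $P_0,\dots,P_r$. Let $\lambda^*$ minimize $|\phi_r(\lambda)-x|$ on $[3/4,1]$. Since $\phi_r$ is decreasing,
$$\Psi(\lambda^*)=\Pr(\tau=r\mid P_0,\dots,P_r).$$
By (7), $|A-P_{r+1}|\ge|\phi_r(\lambda_r)-x|\ge0.9\,h_r\gamma_r|\lambda_r-\lambda^*|$. Also $\Psi(\lambda_r)\le\Psi(\lambda^*)+\Lambda|\lambda_r-\lambda^*|$, and $|A-P_{r+1}|\ge\delta_{r+1}$ when $Y_r\ne0$. Therefore
$$Y_r\le2\Lambda+Z_r,\qquad Z_r=\frac{2\Psi(\lambda^*)}{\max(|\lambda_r-\lambda^*|,\delta_{r+1})}.$$
Put $Z_r=0$ off the event considered. By (4), the conditional expectation of $Z_r$ on this event is at most $C\ell_r\Psi(\lambda^*)$. Hence $\mathbf E\sum k_rZ_r\le C\,\mathbf EX$. The term $2\Lambda$ is needed only for $r=\tau-1$ and $r=\tau$. Altogether,
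$$\mathbf E\sum_rk_rY_r\le C+C\,\mathbf EX .$$

It remains to integrate over $A$. The points with $|A|>\rho_0$ contribute at most $3\ell_0^\alpha$ to $\int X\,d\mu$. By 3.5 and summation by parts, the others contribute at most
$$\sum_{r<\sigma}\ell_r^\alpha(Q_r-Q_{r+1})\le4\ell_0^\alpha+2\alpha\sum_{r<\sigma}\omega_r .$$
Since $\ell_0=1/\varepsilon$, the assertion follows. ∎

**3.7. Convergence Theorem:** *Assume (A) and (B). There are constants $C,c>0$, depending only on $\Lambda,\Gamma,\beta$, such that for every $n\ge2$ and every non-collinear probability measure $\mu$ on $E^n$,*
$$\mathbf E\,[f(P_N)-f(M)]\le CN^{-c}\qquad(N\ge1).$$
*Moreover, $P_r\to M$ with probability one.*

*Proof.* For $r<\sigma$ put $u_r=\max(0,\log(h_*/h_r))$. We estimate from both sides the sum
$$D=\sum_{r\le\sigma-2}\omega_r\big(2+\log\Psi(\lambda_r)+u_{r+1}-u_r\big).$$

The $\omega_r$ are non-increasing and at most $4$, and the $u_r$ are non-negative. So, if the sum is not empty, the terms in $u$ total at least $-\omega_0u_0$, which is at least $-C/\varepsilon$ by (6). Extending the other terms to $r=\sigma-1$ adds at most $8$. The variable $\Psi(\lambda_r)$ is uniform on $(0,1)$ and independent of $P_0,\dots,P_r$, so its logarithm has conditional mean $-1$. Hence
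$$\mathbf ED\ge\Omega-C/\varepsilon .$$

For $r\in J$, the bracket in $D$ equals $2+\log z$ with $z=\Psi(\lambda_r)h_r/h_{r+1}$. Since $2+\log z\le3z$, these terms are controlled by 3.6.

At most $C\varepsilon^{-3}$ terms remain. In each of them the bracket is at most $2+u_{r+1}$, and $u_{r+1}=0$ unless $r$ is long. If $r$ is long, then $h_r|R_r|\ge\varepsilon h_*$. Thus $|A-P_{r+1}|\ge\varepsilon h_*|\lambda_r-a|$ for a number $a$ determined by $A$ and $P_r$. By (6), if $r+1<\sigma$, then
$$u_{r+1}\le\log\Big(2+h_*\int\frac{d\mu}{\max(|A-P_{r+1}|,\delta_{r+1})}\Big).$$
By (4) and Jensen's inequality, the right side has conditional expectation at most $\log(2+C\ell_r/\varepsilon)\le C\log\ell_r$. Since $\omega_r\log\ell_r\le C$, the remaining terms contribute at most $C\varepsilon^{-3}$ to $\mathbf ED$.

Combining these estimates gives $\Omega\le C\varepsilon^{-3}+C\alpha\Omega$. Fix $\alpha$ so that $C\alpha\le1/2$. As $\Omega$ is finite, we obtain $\Omega\le C\varepsilon^{-3}$. On the other hand, if $\sigma=N$, then $\sum_{r<\sigma}\omega_r\ge N(2N)^{\alpha-1}\varepsilon^2$. Therefore
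$$\Pr(\sigma=N)\le C\varepsilon^{-5}N^{-\alpha}.$$

If $f_N\ge\varepsilon$, then either $\sigma=N$ or the event in 3.3 fails. Since $f_N\le1$,
$$\mathbf Ef_N\le2\varepsilon+C\varepsilon^{-5}N^{-\alpha}.$$
Taking $\varepsilon=N^{-\alpha/6}$ gives the bound with $c=\alpha/6$. (It is trivial when this $\varepsilon$ exceeds $1/2$.) As $f_r$ is monotone, it tends to zero with probability one, and then $P_r\to M$. ∎

A start that is uniform in a ball of diameter $1$ containing $M$ satisfies (B) with $\beta=1$ and $\Gamma=4$, in every dimension $n\ge2$. Rescaling gives the bound stated in the abstract. For a finite problem, any ball that contains the vertices contains $M$. The constants then depend neither on the number of vertices nor on their positions and weights.

The theorem also determines how large the set of bad starts can be.

**3.8.** *Assume (A). For every non-collinear $\mu$, and for all $P_0$ outside a set of Hausdorff dimension at most one, $P_r\to M$ with probability one.*

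*Proof.* The starts from which failure has positive probability form a Borel set. Suppose that its dimension exceeds one. By Frostman's lemma [9, Theorem 8.8], a compact subset carries a probability measure $\nu$ with $\nu(B(P,\delta))\le\Gamma\delta^{1+\beta}$ for some $\Gamma$ and some $0<\beta\le1$. After a change of scale, a start with law $\nu$ satisfies (B). It fails with positive probability, contrary to 3.7. ∎

## 4. Counterexamples

We now show that the random factors cannot be omitted. Only the notation of Section 2 is retained. The first construction needs a segment along which the resultant has no transverse component. The following lemma, in the spirit of Wolff's series [14], provides one at little cost in weight.

**4.1.** *Let $\varphi$ be holomorphic near the disc $|t|\le3a$ and real for real $t$, with maximum modulus $\|\varphi\|$ on that disc. There are at most denumerably many points $A_i=(t_i,y_i)$ with $a<|A_i|\le2a$, accumulating only on the circle $|A|=a$, and weights $w_i>0$, such that*
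$$\sum_i\frac{w_iy_i}{\sqrt{(t-t_i)^2+y_i^2}}=\varphi(t)\qquad(-a\le t\le a).$$
*The total weight is at most an absolute constant times $\|\varphi\|$.*

*Proof.* A unit weight at $(c\cos\theta,\pm c\sin\theta)$ contributes $\pm\sin\theta\sum_kL_k(\cos\theta)(t/c)^k$, where the $L_k$ are the Legendre polynomials. This is holomorphic for $|t|<c$.

Let $\psi=\sum a_kt^k$ have real coefficients and be holomorphic near $|t|\le c'$, where $c'>c$. Put
$$G(\theta)=\sum_k(k+\tfrac12)\,a_kc^kL_k(\cos\theta).$$
By Cauchy's estimates, $G$ is continuous and is bounded by $\max_{|t|\le c'}|\psi|$ times a constant depending on $c/c'$. By orthogonality,
$$\psi(t)=\int_0^\pi G(\theta)\sin\theta\sum_kL_k(\cos\theta)(t/c)^k\,d\theta\qquad(|t|<c).$$
A Riemann sum for this integral is produced by finitely many points on the circle of radius $c$, placed above or below the axis according to the sign of $G$. Their total weight is at most $\pi\max|G|$. The remainder is holomorphic, and can be made as small as we please on any smaller closed disc.

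Apply this first to $\varphi$, with $c'=3a$ and $c=2a$, and then to the successive remainders, with radii decreasing to $a$. Make the remainders tend to zero so quickly that the $j$-th later stage uses weight at most $2^{-j}\|\varphi\|$. ∎

**4.2. Counterexample:** *Let a non-collinear problem with finitely many vertices in $E^n$ be given, and let $\varepsilon>0$. One can add denumerably many vertices within distance $\varepsilon$ of $M$, of total weight less than $\varepsilon$, so that $M$ remains optimal and Weiszfeld's sequence $P_r=T^r(P_0)$ has the following properties.*

(a) *For every $P_0$, if no $P_r$ equals $M$, then $\lim P_r\ne M$.*

(b) *For almost every $P_0$, no $P_r$ lies in the closure of the set of vertices, and $\lim P_r\ne M$.*

*Proof.* **The axis.** Adding light pairs of opposite vertices near $M=0$ leaves $R(0)$ unchanged. We may therefore assume that the vertices lie in no hyperplane. Choose coordinates $P=(t,y)$, $y\in E^{n-1}$, so that $R(0)=(|R(0)|,0)$. Let $0<v<\varepsilon/4$, and let $W$ be the present total weight plus $4v$. Add the weight $2v$ at the origin and the weight $v$ at $(\varepsilon/2,0)$.

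Let $\Phi(P)=\sum w_iA_i/|A_i-P|$, summed over the vertices other than the origin. The first coordinate of $\Phi(0)$ is at least $v$. Each other coordinate of $\Phi(t,0)$ is holomorphic near $t=0$ and vanishes there, so it is $O(a)$ on $|t|\le3a$.

For small $a$, apply 4.1 in each of the $n-1$ coordinate planes through the $t$-axis. This cancels these coordinates on $[-a,a]$, using total weight at most $v/4$. We take $a$ so small that the earlier vertices, apart from the origin, lie outside $B(0,3a)$.

With the new vertices included, $\Phi$ is smooth for $|P|<a$. So there are $0<b<a$ and $\kappa>0$ such that, for $|P|\le b$, the first coordinate of $\Phi$ is at least $v/2$ and its transverse part has length at most $\kappa|y|$.

All further vertices will lie on the positive $t$-axis and have total weight at most $v/4$. Thus $|R(0)|$ grows by at most $3v/2$ in all, while the weight at the origin grows by $2v$. By 2.1, $M$ remains optimal. In the final problem, if $|P|\le b$ and $h=h(P)>0$, the point $T(P)=(t',y')$ satisfies
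$$t'\ge vh/2,\qquad|t'-t|\le Wh,\qquad|y'|\le\kappa h|y|,\qquad h\le|P|/(2v). \tag{8}$$

**The traps.** Put $z_k=2^{-2^k}$ and $Z=\{0\}\cup\{z_k:z_k\le b/2\}$. Put $N_j=\lceil\exp(j^{3/2})\rceil$ and $\delta_j=2^{-j}/N_j$. For every $j\ge j_0$, add the weight $8W/(N_j\log N_j)$ at each point $(t,0)$ such that $t$ is a positive multiple of $\delta_j$ within $2^{1-j}$ of $Z$.

Only $O(\log j)$ points of $Z$ exceed $2^{-j}$. So stage $j$ has $O(N_j\log j)$ vertices, of total weight $O(j^{-3/2}\log j)$. Also $\delta_j/\delta_{j+1}=\exp O(\sqrt j)$. We can therefore choose $j_0$ so that these vertices lie in $B(0,b)$, their total weight is at most $v/4$, and
$$\kappa\,2^{-j-2}\delta_j\le W\delta_{j+1}\qquad(j\ge j_0). \tag{9}$$

For $t\notin Z$ let $d(t)=\operatorname{dist}(t,Z)$, and define $j(t)$ by $2^{-j(t)-1}<d(t)\le2^{-j(t)}$. For large $k$, the set
$$D_k=\{(t,y):\ z_{k+1}<t<z_k,\ |y|\le\delta_{j(t)}\}$$
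lies in $B(0,b)$, and $j(t)\ge j_0$ on it. We claim that $T(D_k)\subset D_k$.

Let $P\in D_k$ and $j=j(t)$. We may assume $h(P)>0$. The first $N_j$ multiples of $\delta_j$ to the right of $t$ are vertices of stage $j$, and the $i$-th is within $2i\delta_j$ of $P$. Hence
$$U(P)\ge\frac{8W}{N_j\log N_j}\sum_{i=1}^{N_j}\frac1{2i\delta_j}\ge2^{j+2}W .$$
By (8), $|t'-t|\le2^{-j-2}<d(t)/2$. So $z_{k+1}<t'<z_k$ and $j(t')\le j+1$. By (8) and (9), $|y'|\le\delta_{j+1}\le\delta_{j(t')}$. This proves the claim.

**Proof of (a).** Suppose that $P_r=(t_r,y_r)\to0$ and no $P_r$ is $0$. Then no $h_r$ vanishes. For large $r$, (8) gives
$$t_r>0,\qquad t_{r+1}\ge qt_r,\qquad|y_{r+1}|\le\frac\kappa{2v}|P_r|\,|y_r|,$$
where $q=v/(v+2W)$. Hence $|y_r|/t_r\to0$, and eventually $|y_{r+1}|\le(\kappa/v)\,t_r|y_r|$.

The function $g(t)=\exp(-(\log1/t)^{7/4})$ is increasing on $(0,1)$, and $t\,g(t)/g(qt)\to0$ as $t\to0$. It follows that $|y_r|/g(t_r)\to0$. Discard finitely many terms, so that all these inequalities hold and $|y_r|\le g(t_r)$ throughout.

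For large $k$, take the first $r$ with $t_r\le z_k/2$. Then $t_r>qz_k/2\ge2z_{k+1}$, and so $d(t_r)\ge t_r/2$. Consequently $\log(1/\delta_{j(t_r)})=O((\log1/t_r)^{3/2})$. For large $k$ this gives $g(t_r)\le\delta_{j(t_r)}$. Thus $P_r\in D_k$, and the sequence never leaves $D_k$. This contradicts $P_r\to0$.

**Proof of (b).** Let $\Sigma$ consist of the closure of the set of vertices together with the sphere $|P|=a$. Apart from the sphere, this closed set is denumerable. So it has measure zero, and its complement has two components. On each of them $T$ is analytic, with derivative given by
$$U(P)\,T'(P)=\sum_iw_i\frac{(A_i-T(P))(A_i-P)^{\mathsf T}}{|A_i-P|^3}. \tag{10}$$

Each component surrounds an isolated vertex $A\ne M$. Outside the sphere take one of the given vertices, and inside take a vertex $(t,0)$ with $t\notin Z$. By 2.1, $R(A)\ne0$. Let $w$ be the weight of $A$, let $u=R(A)/|R(A)|$, and let $P=A+su$ with $s\downarrow0$. Then $T(P)-A=(s/w)(R(A)+o(1))$, and the matrix (10) is
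$$H+o(1)+s^{-1}(R(A)+o(1))\,u^{\mathsf T},\qquad H=\sum_{A_i\ne A}w_i\frac{(A_i-A)(A_i-A)^{\mathsf T}}{|A_i-A|^3}.$$
The matrix $H$ is positive definite. Hence $s$ times the determinant of (10) tends to $|R(A)|\,(u^{\mathsf T}H^{-1}u)\det H>0$.

Thus $\det T'$ does not vanish identically on either component, and $T$ is a local diffeomorphism outside a null set. Inverse images of null sets are therefore null. So for almost every start no iterate lies in $\Sigma$. Since $M\in\Sigma$, (a) applies. ∎

Modifications that alter $T$ only at the vertices, such as that of [12], generate the same sequence from almost every start, and so fail in the same way. Moreover, the intervals $z_{k+1}<t<z_k$ of the axis, for large $k$, are invariant under (1) for every choice of factors. Hence the dimension one in 3.8 cannot be lowered.

The example uses slowly decreasing weights and the exact value $\lambda_r=1$. Neither is needed for failure on an open set.

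**4.3. Counterexample:** *For every prescribed sequence $\lambda_r\in[3/4,1]$, there is a plane problem with denumerably many vertices and geometrically decreasing weights that has the following property. From every start in some disc, the iteration (1) meets no vertex and converges to a non-optimal point.*

*Proof.* Let $q=0.9$ and let $\varepsilon$ be small. Put
$$C_r=(1+\varepsilon q^r,0),\qquad s_r=|C_r-C_{r+1}|,\qquad a_r=\varepsilon q^rs_r .$$
Place the weight $1$ at the origin. Place the weight $x_r\varepsilon q^r/4$ at each of the four points $C_r\pm(a_r,0)$ and $C_r\pm(0,a_r)$, where $x=(x_r)$ is a bounded sequence to be determined.

The $r$-th group contributes $x_r/s_r$ to $U(C_r)$, and nothing to $R(C_r)$ or $\nabla U(C_r)$. The other groups have total weight $O(\varepsilon\|x\|_\infty)$ and lie at least $s_r/2$ from $B(C_r,a_r)$. By symmetry, $R(C_r)$ is parallel to the axis.

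So step $r$ carries $C_r$ to $C_{r+1}$ exactly when the first coordinate of $-\lambda_rR(C_r)$ equals $s_rU(C_r)$. These conditions read
$$x_r=\lambda_r-s_r/|C_r|+(Lx)_r,$$
where $L$ is a linear operator of norm $O(\varepsilon)$ on bounded sequences. They have a solution with $x_r=\lambda_r+O(\varepsilon)>0$. By 2.1, the origin is optimal.

Let $B_r$ be the disc of radius $\varepsilon a_r^2/s_r$ about $C_r$. It contains no vertex. On it, the potential of the $r$-th group has second derivatives $O(1/(s_ra_r^2))$. Hence, uniformly in $r$, we have on $B_r$
$$U=\frac{x_r+O(\varepsilon)}{s_r},\qquad\nabla U=O\Big(\frac{\varepsilon}{s_r^2}\Big),\qquad R=O(1),\qquad R'=-\frac{x_rI+O(\varepsilon)}{2s_r}.$$
The derivative of $P+\lambda_rR(P)/U(P)$ on $B_r$ is therefore $(1-\lambda_r/2)I+O(\varepsilon)$. Its norm is at most $5/8+O(\varepsilon)<q^3$, and $q^3$ is the ratio of successive radii. So step $r$ maps $B_r$ into $B_{r+1}$, and every start in $B_0$ converges to $(1,0)\ne M$. ∎

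Finally, keep only the first $m$ groups in this example. For fixed $r$ and $P_0\in B_0$, the $r$-th iterate of this finite problem tends, as $m\to\infty$, to that of the full problem. In all these problems $f(P)-f(M)\ge|P|/2$. Let the start be uniform in $B(0,2)$. Then for every $r$ there is a finite problem whose expected error after $r$ steps exceeds a fixed positive number. Thus, even for finitely many vertices, no prescribed sequence of factors in $[3/4,1]$ admits a bound like that of 3.7, with any rate tending to zero.
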